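# Tight Thresholds for Learning Sparse Combinatorial Representations via the Correlation Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage maximization one selects $\ell$ elements of a data set, and each of many tasks then solves its own optimization problem on the selection. Balkanski, Krause, Mirzasoleiman and Singer introduced the model for submodular objectives under a cardinality constraint. We determine the optimal approximation ratio for *every* class of monotone tasks, when the data may contain elements that a task regards as duplicates. The ratio is the Poisson correlation gap of the class. Given demand oracles, sampling from a linear program comes arbitrarily close to it, and exceeding it by any constant is NP-hard. The characterization extends to representations that are overcomplete by any constant factor.

We deduce a dichotomy for submodular objectives. Among second-stage constraints that allow efficient linear optimization, those with a constant-factor two-stage algorithm are exactly those with a contention resolution scheme of constant balance, unless NP = RP. The scheme need not be monotone, and we determine the worst-case cost of non-monotonicity up to a constant factor. We also compute the threshold for nested summaries of every depth. Its infimum is exactly $1/2$.

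## 1. Introduction

A small subset of a data set often has to serve many purposes. A cache holds a few items from a catalog, and each user assembles a bundle from the cache. A summary holds a few articles from a corpus, and each reader chooses the ones that cover a topic. Balkanski et al. (2016) modeled such situations as *two-stage submodular maximization*, a discrete counterpart of dictionary learning. The first stage selects $\ell$ elements, and each of $m$ submodular functions then uses its best $k$ of them.

The resulting objective is not submodular, so even a constant approximation ratio is not automatic. Balkanski et al. obtained a ratio that tends to $1-1/e$ as $k$ grows. Later algorithms handle matroids and other constraints, each with its own analysis. For matroids, the best ratio reported by Nikolaou et al. (2025) is about $0.432$, while the hardness bound is the $1-1/e$ inherited from a single stage.

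Behind these results is a general question: for which tasks can a good shared representation be found efficiently, and how good can it be? We answer it for all monotone tasks at once.

- **Continuous optimization.** We associate with each class of tasks a number, its Poisson correlation gap. One algorithm, which samples from the configuration LP, attains this ratio up to $\epsilon$ for every class. It uses demand oracles, which reduce to enumeration when each task uses a bounded number of elements.
- **Hardness.** Our main result is that every class is NP-hard to approximate beyond this number. Earlier reductions for coverage problems rely on concavity to show that a solution should spread its budget evenly. General tasks can reward concentration, so we build instances in which concentration is ineffective.
- **Contention resolution.** Contention resolution schemes are the rounding tool of Balkanski et al. We prove that they are also necessary for a constant ratio. For the converse we show that any scheme of balance $c$, monotone or not, rounds submodular objectives with an additional loss of $O(\log(1/c)/\log\log(1/c))$, and that this is tight.

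Finding the approximability of a two-stage problem thus becomes a probabilistic calculation about a single task. Section 6 carries out several such calculations.

## 2. Two-Stage Maximization

A *task* is a function $h:2^V\to\mathbb Q_{\ge0}$ on a finite set $V$ of *types* that is normalized ($h(\emptyset)=0$) and monotone. The main example is the value of a second-stage problem,

$$h(A)=\max\{f(T):T\subseteq A,\ T\in\mathcal I\},\tag{1}$$

where $\mathcal I\subseteq 2^V$ is nonempty and downward closed. Objectives $f$ are normalized and monotone throughout, and $f_B(v)=f(B\cup\{v\})-f(B)$.

Let $\mathcal H$ be any class of tasks, not all zero. An instance of the *two-stage problem over $\mathcal H$* has a ground set $N$, a budget $1\le\ell\le|N|$, tasks $h_1,\dots,h_m\in\mathcal H$ on type sets $V_j$, and *type maps* $\varphi_j:N\to V_j\cup\{\bot\}$. Let $\varphi_j(S)\subseteq V_j$ be the set of types that occur in $S$. Then

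$$F(S)=\sum_{j=1}^m h_j(\varphi_j(S)),\qquad \mathrm{OPT}=\max_{|S|\le\ell}F(S).$$

For a fixed rational $\beta\ge1$, an *$(\alpha,\beta)$-approximation* returns a set $S$ with $|S|\le\beta\ell$ and $\mathbf E F(S)\ge\alpha\,\mathrm{OPT}$.

**Duplicates.** Task $j$ treats elements of equal type as duplicates and ignores elements mapped to $\bot$. For the usual problems, type maps add no generality. If $f$ is submodular, so is $f(\varphi(\cdot))$. Cardinality, knapsack, matroid and multigraph matching constraints lift to $N$ by making each element a copy of its type. In particular, the problem of Balkanski et al. is exactly the case of (1) with $f$ submodular and $\mathcal I=\{T:|T|\le k\}$.

**Oracles.** A value oracle returns $h(A)$. A demand oracle takes prices $p\ge0$ and returns a maximizer of $h(A)-\sum_{v\in A}p_v$. If the sets in $\mathcal I$ have bounded size, enumeration implements both from a value oracle for $f$. Polynomial time refers to $|N|$, $\sum_j|V_j|$ and the bit length of the values.

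**The Poisson correlation gap.** For $y\in\mathbb R_{\ge0}^V$, let $R(y)$ contain each $v$ independently with probability $1-e^{-y_v}$. This is the set of types seen in a Poisson process with intensity $y$. Let

$$h^+(y)=\max\{\mathbf E\,h(O): O\subseteq V\text{ random},\ \Pr[v\in O]\le y_v\text{ for all }v\},$$

and define

$$\rho_\beta(\mathcal H)=\inf\left\{\frac{\mathbf E\,h(R(\beta y))}{h^+(y)}: h\in\mathcal H,\ h^+(y)>0\right\}.$$

Taking $y=\mathbf 1$ shows that $\rho_\beta\le1$. We also have

$$\mathbf E\,h(R(y))\le h^+(y),\qquad h^+(py)\ge p\,h^+(y)\quad(0\le p\le1).\tag{2}$$

For the second inequality, replace $O$ by $\emptyset$ with probability $1-p$.

### 2.1. Warm up: one type and two types

A task with a single type gives maximum coverage. Here $\rho_\beta=\inf_{y>0}(1-e^{-\beta y})/\min(1,y)=1-e^{-\beta}$. For $\beta=1$ this is the threshold of Feige (1998).

Now let $h$ equal $1$ if both of two types are present and $0$ otherwise. For $y\le1$ we have $h^+(y,y)=y$, while the Poisson sample has value at most $\beta^2y^2$. Hence $\rho_\beta=0$. This task rewards a solution that gives much of its budget to a few tasks and abandons the rest, which suggests that independent sampling may be wasteful.

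*Is there any class of tasks for which an efficient algorithm beats independent sampling?*

### 2.2. General monotone tasks

Unless NP = RP, there is none.

**Theorem 2.1.** *Fix any class $\mathcal H$, any $\beta\ge1$ and any $\epsilon>0$.*

1. *Given value and demand oracles, there is a randomized polynomial-time $(\rho_\beta(\mathcal H)-\epsilon,\beta)$-approximation.*
2. *A $(\rho_\beta(\mathcal H)+\epsilon,\beta)$-approximation is NP-hard, even when all tasks are copies of one fixed $h\in\mathcal H$. A randomized polynomial-time one would imply NP = RP.*

Sections 3 and 4 prove the two parts.

## 3. Continuous Optimization

The algorithm follows the standard pattern of relaxing and rounding. The only care needed is in enforcing the budget, since removing one element can destroy the entire value of a general task.

**The continuous problem.** For $x\in\mathbb R^N_{\ge0}$, define $\varphi_jx\in\mathbb R^{V_j}$ by $(\varphi_jx)_v=\sum_{a:\varphi_j(a)=v}x_a$. We solve

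$$\max\ G(x)=\sum_j h_j^+(\varphi_jx)\quad\text{s.t.}\quad\sum_a x_a=\ell,\ x\ge0.\tag{3}$$

This is a linear program with a variable for the probability of each set $A\subseteq V_j$. Its dual has polynomially many variables. Its exponentially many dual constraints have the form $u_j\ge h_j(A)-\sum_{v\in A}p_{jv}$, and demand oracles separate them. The ellipsoid method therefore solves (3), as for the configuration LP of combinatorial auctions (Nisan and Segal, 2006). The indicator of an optimal set of size $\ell$ shows that the optimum of (3) is at least $\mathrm{OPT}$.

**Rounding.** Draw $\lfloor\beta\ell\rfloor$ elements independently from the distribution $x/\ell$, and let $S$ be the set of elements drawn. Write

$$\Psi(t)=\sum_j\mathbf E\,h_j(R(t\,\varphi_jx)).$$

**Lemma 3.1.** *For $0<\epsilon<1$,*
$$\mathbf EF(S)\ge\Psi((1-\epsilon)\beta)-e^{-\epsilon^2\beta\ell/2}\,\Psi(\beta).$$

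*Proof.* Let $b_i$ be the expected value of $F$ after $i$ draws, which is nondecreasing in $i$. If the number of draws is Poisson with mean $t\ell$, the counts of the types of task $j$ are independent Poisson variables with means $t\varphi_jx$. Thus $\Psi(t)=\mathbf E\,b_{\mathrm{Poi}(t\ell)}$.

Put $L=\beta\ell$. The terms of $\Psi((1-\epsilon)\beta)$ with $i\le L$ contribute at most $b_{\lfloor L\rfloor}=\mathbf EF(S)$. For $i>L$,

$$\frac{\Pr[\mathrm{Poi}((1-\epsilon)L)=i]}{\Pr[\mathrm{Poi}(L)=i]}=e^{\epsilon L}(1-\epsilon)^i\le e^{-\epsilon^2L/2}.$$

So the other terms contribute at most $e^{-\epsilon^2L/2}\Psi(\beta)$. □

**Theorem 3.2.** *For every fixed $0<\epsilon<1$ there is a randomized polynomial-time $(\rho_\beta-2\epsilon,\beta)$-approximation.*

*Proof.* Let $x$ solve (3). By (2),

$$\Psi((1-\epsilon)\beta)\ge\rho_\beta\, G((1-\epsilon)x)\ge(1-\epsilon)\rho_\beta\, G(x),\qquad\Psi(\beta)\le G(\beta x)\le\beta G(x).$$

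If $\beta e^{-\epsilon^2\beta\ell/2}\le\epsilon$, Lemma 3.1 gives the claim. Otherwise $\ell$ is bounded in terms of $\epsilon$ and $\beta$, and enumeration finds an optimal set. □

## 4. Hardness of Approximation

We now turn any task with a small correlation gap into a hardness proof. A solution that encodes a consistent labeling will give each task a correlated set $O$. When no good labeling exists, every solution will give almost every task no more than a Poisson sample with the same marginals, scaled by $\beta$.

Two devices keep a solution from concentrating its budget. The constraint graph mixes well, so no region of it can be favored. In addition, the tasks inspect the graph at many widely separated scales, and budget piled on a single vertex can matter at only one of them.

**Label cover.** An instance is a bipartite multigraph with sides $U$ and $W$, regular on each side. It has a set $\Sigma$ of *labels* for $W$, a set $\Gamma$ of *colors* for $U$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. An assignment satisfies $e=(u,w)$ if $\pi_e$ sends the label of $w$ to the color of $u$. The value of the instance is the largest fraction of edges that an assignment satisfies.

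For every $\delta>0$ there are fixed $\Sigma,\Gamma$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$ (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). We need the following strengthening, proved in Appendix A. Here $w\sim u$ is the endpoint of a uniformly random edge at $u$.

**Lemma 4.1.** *For every $\delta>0$, this hardness holds for instances with two further properties.*

*(a) For all $g:W\to[0,1]$, $\ \mathbf E_u\big|\mathbf E_{w\sim u}\,g(w)-\mathbf E_{w\in W}\,g(w)\big|\le\delta$.*

*(b) For every $u$, two independent samples $w,w'\sim u$ coincide with probability at most $\delta$.*

**The gadget.** Choose $h\in\mathcal H$ and $y$ with $\mathbf Eh(R(\beta y))<(\rho_\beta+\epsilon/2)h^+(y)$, and let $O$ attain $h^+(y)$. Lowering $y$ to the exact marginals of $O$ does not increase the left side. By continuity, we may then assume that $O$ has rational probabilities and marginals $y$, and that

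$$\alpha_0<(\rho_\beta+\epsilon/2)\,\alpha_1,\qquad\text{where }\ \alpha_0=\mathbf Eh(R(\beta y)),\quad\alpha_1=\mathbf Eh(O).\tag{4}$$

Let $d=|V|$, and measure values in units where $h(V)=1$.

**The reduction.** Let $q\ge\max(d,2)$ be a large constant integer. The *scales* are the $q^2$ numbers $q,q^3,q^5,\dots,q^{2q^2-1}$. Let $t_*$ be the largest, and apply Lemma 4.1 with $\delta=1/(q\,t_*^4)$.

The ground set is $N=W\times\Sigma$ and the budget is $\ell=|W|$. Every task is a copy of $h$, with a type map generated as follows.

1. Choose a uniform scale $t$, a uniform $u\in U$, and independent uniform edges $e_1,\dots,e_t$ at $u$. Let $w_1,\dots,w_t$ be their endpoints.
2. Independently for each color $\gamma\in\Gamma$, draw a copy $O_\gamma$ of $O$ and an independent uniform injection $\iota_\gamma:V\to[t]$.
3. If the $w_p$ are not distinct, map every element to $\bot$. Otherwise, give $(w_p,\sigma)$ type $v$ when the color $\gamma=\pi_{e_p}(\sigma)$ satisfies $v\in O_\gamma$ and $\iota_\gamma(v)=p$. Map all remaining elements to $\bot$.

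The type is well defined because $\iota_\gamma$ is injective. Since $t_*$, $\Gamma$ and the law of $O$ are fixed, the experiment can be run from a uniform seed in a set of polynomial size. We create one task per seed, so that $F(S)/m=\mathbf E\,h(\varphi(S))$.

**Lemma 4.2.** *If the label cover instance has value $1$, then $\mathrm{OPT}/m\ge(1-1/q)\alpha_1$.*

*Proof.* Let $S$ contain each $w$ with its label in a satisfying assignment. By (b), the $w_p$ are distinct with probability at least $1-t_*^2\delta\ge1-1/q$. In that case all $t$ labels project to the color $\gamma$ of $u$, so $\varphi(S)=O_\gamma$. □

**Lemma 4.3.** *If the label cover instance has value at most $\delta$, then every $S$ with $|S|\le\beta\ell$ satisfies*

$$F(S)/m\le\alpha_0+\frac{2\beta+2+d}{q}+2d\sqrt{\beta/q}.$$

*Proof.* Let $S_w=\{\sigma:(w,\sigma)\in S\}$ and $s(w)=|S_w|$, so that $\mathbf E_w\,s(w)\le\beta$. At scale $t$, call $w$ *light* if $s(w)\le t/q$, *medium* if $t/q<s(w)\le qt$, and *heavy* otherwise. Let $C_p=\pi_{e_p}(S_{w_p})$. By regularity, each $w_p$ is uniform in $W$.

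*Bad events.* We bound the probabilities of four events determined by step 1.

- Some $w_p$ is heavy. By Markov's inequality, this has probability at most $t\cdot\beta/(qt)=\beta/q$.
- Some $w_p$ is medium. Put $\mu_t=\mathbf E_w[s(w)\mathbf 1\{w\text{ is medium at scale }t\}]$. Given $t$, the probability is at most $t\mu_t/(t/q)=q\mu_t$. The medium ranges of different scales are disjoint, so $\sum_t\mu_t\le\beta$. Averaging over the $q^2$ scales gives at most $\beta/q$.
- The $w_p$ are not distinct. This has probability at most $1/q$, as above.
- For some $p\ne p'$, both $w_p$ and $w_{p'}$ are light and $C_p\cap C_{p'}\ne\emptyset$.

For the last event, fix $t$ and let $\kappa$ be its probability for one pair $p,p'$. Construct a random assignment as follows. Each $w$ takes a uniform label from $S_w$. Each $u$ chooses a uniform edge $(u,w')$ and takes the projection of a fresh uniform label from $S_{w'}$. Choices from empty sets are arbitrary. The expected fraction of satisfied edges is at least $\kappa(q/t)^2$. Hence $\kappa\le\delta t^2$, and the event has probability at most $\delta t^4\le1/q$.

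In total, the bad events have probability at most $(2\beta+2)/q$.

*The load.* Let $\tilde s(w)=s(w)$ for light $w$ and $\tilde s(w)=0$ otherwise, and put $X=\frac1t\sum_p\tilde s(w_p)$. Given $t$ and $u$, the summands are independent, lie in $[0,t/q]$, and have mean $\nu_u=\mathbf E_{w\sim u}\tilde s(w)$. The conditional variance of $X$ is thus at most $\nu_u/q$. Since $\mathbf E_u\nu_u\le\beta$, we get $\mathbf E|X-\nu_u|\le\sqrt{\beta/q}$.

Property (a), applied to $\tilde s/t$, gives $\mathbf E_u|\nu_u-\mathbf E_w\tilde s(w)|\le t\delta\le1/q$. Therefore

$$\mathbf E(X-\beta)_+\le\sqrt{\beta/q}+1/q.\tag{5}$$

*The types received.* Fix an outcome of step 1 with no bad event. The sets $C_p$ are disjoint and have total size $n_0\le tX$. Moreover,

$$\varphi(S)=\bigcup_p\ \bigcup_{\gamma\in C_p}\{v\in O_\gamma:\iota_\gamma(v)=p\}.$$

This is a union of $n_0$ independent trials, one per color. Each trial yields at most one type, and yields $v$ with probability $y_v/t$.

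Let $\psi(n)$ be the expected value of $h$ after $n$ such trials. Then $0\le\psi(n+1)-\psi(n)\le d/t$. For $P\sim\mathrm{Poi}(\beta t)$, Poisson splitting gives $\mathbf E\psi(P)=\alpha_0$. Since $\mathbf E|P-\beta t|\le\sqrt{\beta t}$ and $t\ge q$,

$$\psi(n_0)\le\alpha_0+\frac dt\,\mathbf E(n_0-P)_+\le\alpha_0+d(X-\beta)_++d\sqrt{\beta/q}.$$

Now average over step 1, use (5), and bound $h$ by $1$ on the bad events. □

**Theorem 4.4.** *For every $\mathcal H$, $\beta\ge1$ and $\epsilon>0$ there is $h\in\mathcal H$ for which the following is NP-hard. Given $\tau>0$ and an instance whose tasks all equal $h$, distinguish between*

- *$\mathrm{OPT}\ge\tau$, and*
- *$F(S)\le(\rho_\beta+\epsilon)\tau$ for all $S$ with $|S|\le\beta\ell$.*

*Proof.* Take $\tau=(1-1/q)\alpha_1m$ with $q$ sufficiently large, and combine (4) with Lemmas 4.2 and 4.3. □

Applying this with $\epsilon/2$ gives the second part of Theorem 2.1. For randomized algorithms, note that $F$ can be evaluated exactly and that $F\le m=O(\tau)$. An expected value of $(\rho_\beta+\epsilon)\tau$ therefore yields a value above $(\rho_\beta+\epsilon/2)\tau$ with constant probability, which certifies the first case.

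## 5. Contention Resolution

We return to submodular objectives and ask which second-stage constraints allow a constant ratio. Let $\mathcal C$ be a class of downward-closed constraints $(V,\mathcal I)$, at least one of which has a nonempty feasible set. Let $\mathrm{Lin}(\mathcal C)$ and $\mathrm{Sub}(\mathcal C)$ be the tasks (1) with modular and submodular $f$, respectively. All these tasks are subadditive.

**Balance.** Let $P_{\mathcal I}$ be the convex hull of the indicator vectors of $\mathcal I$. A *scheme of balance $c$* for $y\in P_{\mathcal I}$ is a randomized rule that selects a feasible $T\subseteq R(y)$ with $\Pr[v\in T]\ge cy_v$ for all $v$. Let $c(\mathcal C)$ be the largest $c$ achievable for all constraints in $\mathcal C$ and all such $y$.

This is the Poisson form of the definition of Chekuri, Vondrák and Zenklusen (2014). The two forms differ by a factor of at most $e/(e-1)$, since $(1-1/e)y_v\le1-e^{-y_v}\le y_v$. The next lemma is their duality argument.

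**Lemma 5.1.** $\rho_1(\mathrm{Lin}(\mathcal C))=c(\mathcal C)$.

*Proof.* Fix $y\in P_{\mathcal I}$, and let $h_w$ be the modular task with weights $w\ge0$. The achievable vectors $(\Pr[v\in T])_v$ form a compact, convex, downward-closed set. The maximum of $w$ over this set is $\mathbf Eh_w(R(y))$. By separation, balance $c$ is achievable if and only if $\mathbf Eh_w(R(y))\ge c\,w\cdot y$ for all $w\ge0$. The lemma follows by monotonicity, because $h_w^+(z)=\max\{w\cdot y:y\in P_{\mathcal I},\ y\le z\}$ for every $z\ge0$. □

By Theorem 2.1, the best balance is thus the exact approximation threshold for modular objectives.

**Schemes that are not monotone.** The standard guarantee for submodular objectives needs a *monotone* scheme, in which a larger sample never makes an element more likely to be kept. Lemma 5.1 does not supply one. An arbitrary scheme might keep elements mainly when they arrive in redundant clusters. We show that an independent sample has too few such clusters for this to do much harm.

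Fix a submodular $f$ and $y\in[0,1]^V$, and discard types with $y_v=0$. Write $y(A)=\sum_{v\in A}y_v$. By monotonicity, some $O$ with marginals exactly $y$ attains $f^+(y)$. Order $V$ arbitrarily, let $O_{<v}$ be the part of $O$ before $v$, and define

$$w_v=\mathbf E[f_{O_{<v}}(v)\mid v\in O],\qquad Z(B)=\{v:f_B(v)\le w_v/2\}.$$

Then $\sum_vy_vw_v=f^+(y)$. The set $Z(B)$, which consists of the types that $B$ makes redundant, grows with $B$.

**Lemma 5.2.** *For every $B\subseteq V$, $\ \sum_{v\in Z(B)}y_vw_v\le2f(B)$.*

*Proof.* Let $D_v=\mathbf 1\{v\in O\}\big(f_{O_{<v}}(v)-f_{B\cup O_{<v}}(v)\big)$. By submodularity, $D_v\ge0$ and $\mathbf ED_v\ge y_v(w_v-f_B(v))$. For $v\in Z(B)$ the last quantity is at least $y_vw_v/2$. Telescoping gives $\sum_vD_v=f(O)-f(B\cup O)+f(B)\le f(B)$. □

**Lemma 5.3.** *Let $R\subseteq V'$ contain each $v$ independently with probability at most $y_v$. Let $Y:2^{V'}\to2^{V'}$ be any fixed map, and let $B\subseteq R$ be any random subset. For $\lambda>0$ and $0<s\le1$,*

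$$\lambda\,\mathbf E|R\cap(Y(B)\setminus B)|\le e^\lambda\,\mathbf E\,y(Y(B))+\ln(1/s)\,\mathbf E|B|+s\,y(V').$$

*Proof.* Consider

$$M=\sum_{A\subseteq R}s^{|A|}\exp\big(\lambda|R\cap(Y(A)\setminus A)|-e^\lambda y(Y(A))\big).$$

For fixed $A$, the exponential is independent of the event $A\subseteq R$ and has expectation at most $1$. Hence $\mathbf EM\le\prod_v(1+sy_v)\le e^{s\,y(V')}$. Bound $M$ from below by its term for $A=B$, and use $\mathbf E\ln M\le\ln\mathbf EM$. □

For $0<c\le1$, let $\Lambda(c)=\ln(20/c)/\ln\ln(20/c)$.

**Theorem 5.4.** *If a random set $T\subseteq R(y)$ has $\Pr[v\in T]\ge cy_v$ for all $v$, then every monotone submodular $f$ satisfies*

$$\mathbf Ef(T)\ge\frac{c}{12\Lambda(c)}\,f^+(y).$$

*Proof.* Start with $B=\emptyset$. Scan $T$ in order of nonincreasing weight, and add $v$ to $B$ whenever $f_B(v)>w_v/2$. At the end, $\sum_{v\in B}w_v\le2f(B)\le2f(T)$.

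For $\theta>0$, let $V_\theta=\{v:w_v\ge\theta\}$ and $B_\theta=B\cap V_\theta$. By the scanning order, every element of $(T\cap V_\theta)\setminus B_\theta$ lies in $Z(B_\theta)$. Apply Lemma 5.3 on $V_\theta$ to the set $B_\theta$ and the map $A\mapsto Z(A)\cap V_\theta$. Since $Z(B_\theta)\subseteq Z(B)$,

$$c\,y(V_\theta)\le\mathbf E|T\cap V_\theta|\le\Big(1+\frac{\ln(1/s)}\lambda\Big)\mathbf E|B_\theta|+\frac{e^\lambda}\lambda\,\mathbf E\,y(Z(B)\cap V_\theta)+\frac s\lambda\,y(V_\theta).$$

Integrating over $\theta>0$ counts each $v$ with weight $w_v$. Together with Lemma 5.2, this gives

$$c\,f^+(y)\le2\Big(1+\frac{\ln(1/s)+e^\lambda}{\lambda}\Big)\mathbf Ef(T)+\frac s\lambda f^+(y).$$

Take $s=c/2$ and $\lambda=\ln\ln(20/c)\ge1$. The expression in parentheses is at most $3\Lambda(c)$, and the last term is at most $cf^+(y)/2$. □

**The dichotomy.** We can now characterize the constraints that allow a constant ratio. The algorithm in the last part needs neither demand oracles nor a bound on the size of feasible sets.

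**Theorem 5.5.** *Let $c=c(\mathcal C)$.*

1. *If $c=0$, an $(\alpha,\beta)$-approximation is NP-hard for all constants $\alpha>0$ and $\beta\ge1$, even for modular objectives.*
2. *If $c>0$, then $\ c/(12\Lambda(c))\le\rho_1(\mathrm{Sub}(\mathcal C))\le c$.*
3. *If $c>0$ and linear functions can be maximized over the constraints in polynomial time, there is a randomized polynomial-time $(c/(40\Lambda(c)),1)$-approximation that accesses the submodular objectives only by value queries.*

*Proof.* The set $R(\beta y)$ can be coupled inside a union of $\lceil\beta\rceil$ copies of $R(y)$. Subadditivity then gives $\rho_\beta\le\lceil\beta\rceil\rho_1$. Part 1 follows from Lemma 5.1 and Theorem 2.1.

The upper bound in part 2 also follows from Lemma 5.1. For the lower bound, take $O$ attaining $h^+(z)$ and replace it by its best feasible subset. The resulting marginals $y$ satisfy $y\in P_{\mathcal I}$, $y\le z$ and $f^+(y)\ge h^+(z)$. Apply Theorem 5.4 to a scheme for $y$.

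For part 3 we use the relaxation of Balkanski et al. Discard types that do not occur in $N$ or are infeasible as singletons. Consider the vectors $(y^1,\dots,y^m)$ such that $y^j\in P_{\mathcal I_j}$ and $y^j\le\varphi_jx$ for all $j$, for some $x$ feasible in (3). They form a downward-closed polytope. By the equivalence of optimization and separation, linear functions can be maximized over it in polynomial time.

On such a polytope, continuous greedy finds a point whose multilinear value is at least $1-1/e-\epsilon$ times that of the best integral point (Calinescu et al., 2011). Apply it to $\sum_jf_j$ on the disjoint union of the $V_j$. Since $f^+$ dominates the multilinear extension, we obtain $\sum_jf_j^+(y^j)\ge0.6\,\mathrm{OPT}$ in expectation. Find a corresponding $x$ by linear programming, and round it as in Section 3 with $\beta=1$.

Theorem 5.4 gives $\Psi(1)\ge\frac{c}{12\Lambda(c)}\sum_jf_j^+(y^j)$. In the notation of Lemma 3.1, subadditivity gives $b_i\le(1+i/\ell)b_\ell$, so $\Psi(1)\le2\,\mathbf EF(S)$. The claim follows. □

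Both bounds in part 2 are tight up to constant factors. Section 6.2 attains the upper bound, and Appendix B attains the lower bound.

## 6. Explicit Thresholds

### 6.1. Finite classes

**Proposition 6.1.** *A finite class has $\rho_\beta>0$ if and only if, in each of its tasks, every set of positive value contains a singleton of positive value.*

*Proof.* If $A$ violates the condition, take $y=p\mathbf 1_A$ with $p\to0$. Then $h^+(y)\ge p\,h(A)$, while the Poisson sample has value $O(p^2)$.

If the condition holds for a nonzero task $h$, let $V_+$ be its set of positive singletons. Then $h^+(y)\le h(V)\min(1,y(V_+))$, while the Poisson sample has value at least $(1-e^{-y(V_+)})\min_{v\in V_+}h(\{v\})$. The ratio is bounded away from zero. □

By Theorem 2.1, a single task that violates this condition makes every constant ratio NP-hard, with any constant overcompleteness.

### 6.2. Arbitrary sparse constraints

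Let $\mathcal C_k$ consist of all constraints whose feasible sets have size at most $k$.

**Proposition 6.2.** $\rho_\beta(\mathrm{Lin}(\mathcal C_k))=\rho_\beta(\mathrm{Sub}(\mathcal C_k))=(1-e^{-\beta k})/k$.

*Proof.* As in Theorem 5.5, we may assume that $y$ is the marginal vector of a feasible $O$, so that $y(V)\le k$. Keeping one uniformly chosen point of the Poisson process gives expected value

$$\frac{1-e^{-\beta y(V)}}{y(V)}\sum_vy_vf(\{v\})\ge\frac{1-e^{-\beta k}}k\,\mathbf Ef(O).$$

For the upper bound, let the feasible sets be the subsets of any one of $M$ disjoint blocks of size $k$. Take $f(T)=|T|$ and $y=\mathbf 1/M$, so that $h^+(y)=k$. As $M\to\infty$, the probability that the sample meets some block twice vanishes, and its expected value tends to $1-e^{-\beta k}$. □

### 6.3. Nested summaries of any depth

Fix budgets $k_1>\dots>k_r\ge1$. An instance is a rooted tree whose leaves have depth $r$ and carry submodular functions. The root selects $\ell$ elements, and each node at depth $i$ selects at most $k_i$ of its parent's elements. The objective is the total value at the leaves. This is a two-stage problem whose tasks are the subtrees of depth-one nodes. For fixed budgets, enumeration and dynamic programming implement both oracles.

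**Theorem 6.3.** *Let $\Pi$ be a Poisson counting process of rate one. For nested summaries,*

$$\rho_\beta=\int_0^\beta\Pr\big[\Pi(t)=0\text{ and }\Pi(k_it)<k_i\text{ for all }i\big]\,dt.$$

*For every $\beta\ge1$, the infimum of $\rho_\beta$ over all depths and budgets is $1/2$.*

The proof is in Appendix C. The case $r=\beta=1$ is the problem of Balkanski et al. Its threshold is $1-1/e$ for $k=1$, $(3-5e^{-2})/4\approx0.5808$ for $k=2$, and about $0.5802$ for $k=3$. Adding stages never pushes the threshold below $1/2$, and no constant overcompleteness raises it above $1/2$ uniformly over all depths.

## 7. Related Work

Following Balkanski et al. (2016), Stan et al. (2017) obtained the ratio $(1-e^{-2})/2$ for matroids. Yang et al. (2021) obtained $(1-e^{-(p+1)})/(p+1)$ for $p$-exchange systems. Mitrovic et al. (2018) studied streaming and distributed versions, and Nikolaou et al. (2025) an online version. These papers give algorithms for particular families of tasks.

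The correlation gap is due to Agrawal et al. (2012). The hardness results closest to ours are those of Dudycz et al. (2020) and Barman, Fawzi and Fermé (2021). They extend Feige's theorem to concave functions of the number of times a point is covered, and Husić et al. (2023) interpret the resulting ratio as a correlation gap. Those objectives are submodular, and repeated elements add to a count, so their model differs from ours. Our random gadget descends from the partition systems in this line of work. The new step is to replace concavity by mixing and multiple scales. The product construction behind Lemma 4.1 is in the spirit of fortification (Moshkovitz, 2014).

Other general theorems convert gaps into hardness. Raghavendra (2008) does so for constraint satisfaction, by reduction from unique games. Vondrák (2013) and Dobzinski and Vondrák (2012) do so for the symmetry gap of submodular problems.

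Chekuri et al. (2014) proved the rounding guarantee for monotone contention resolution schemes, and Bruggmann and Zenklusen (2022) found an optimal monotone scheme for bipartite matchings. The proof of Theorem 5.4 borrows from the container method the idea that a small subset determines a small container (Kleitman and Winston, 1982). Bruggmann and Zenklusen (2019) used a partitioned coverage example, related to that of Appendix B, to separate linear from submodular optimization in an oracle model.

## 8. Conclusions

The approximability of a two-stage problem is determined by how much a single task loses when a correlated set is replaced by a Poisson sample. This identifies one optimal algorithm for all classes of monotone tasks, and it shows that contention resolution is necessary for a constant ratio.

Two limits of the result should be noted. The hard instances use many duplicates, so they do not settle problems such as densest subgraph, where each task depends on a bounded number of ground elements. Also, when feasible sets have unbounded size and only value queries are allowed, the exact threshold is not determined here. In that model, Theorem 5.5 locates it within a factor of $O(\Lambda(c))$ whenever linear optimization is efficient.

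## Appendix

### A. Label cover with mixing

*Proof of Lemma 4.1.* Start from a hard instance with soundness $\delta$, sides $U$ and $W_0$, and labels $\Sigma_0$. We may assume $|W_0|\ge2$. Choose a constant $D\ge\delta^{-2}$ with $2^{1-D}\le\delta$, and let $W=W_0^D$ and $\Sigma=\Sigma_0^D$. For each $w\in W$, each $i\in[D]$ and each old edge $e=(u,w_i)$, create an edge $(u,w)$ with the map $\sigma\mapsto\pi_e(\sigma_i)$. The new instance has polynomial size and is regular on each side.

A satisfying assignment extends coordinatewise. Conversely, a uniform new edge consists of an index $i$, the other $D-1$ coordinates, and an independent uniform old edge. Fixing the first two turns a new assignment into an old one, so the value does not increase.

Given its index $i$, a sample $w\sim u$ has $D-1$ independent uniform coordinates. It equals any fixed tuple with probability at most $2^{1-D}$, which proves (b).

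For (a), let $\bar g$ be the mean of $g$, and put $g_i(z)=\mathbf E[g(w)\mid w_i=z]-\bar g$. The functions $w\mapsto g_i(w_i)$ are the projections of $g-\bar g$ onto mutually orthogonal subspaces. Hence $\sum_i\mathbf E_zg_i(z)^2\le\mathrm{Var}(g)\le1$. Also, $\mathbf E_{w\sim u}g(w)-\bar g=\mathbf E_i\mathbf E_{z\sim u}g_i(z)$, where $z\sim u$ refers to the old graph. By Jensen's inequality and regularity, the mean square of this quantity over $u$ is at most $1/D\le\delta^2$. □

### B. The loss in Theorem 5.5 is necessary

**Proposition B.1.** *There are constraints with arbitrarily small balance $c$ whose submodular tasks have $\rho_1=O(c/\Lambda(c))$.*

*Proof.* Let $L\ge2$ and $q=3\cdot L!$, so that $q\ge L^2$. Let $V$ be a grid with $q$ rows and $q^3$ columns. A set is feasible if it lies in one column, or if it lies in one row and has size at most $L$.

*The submodular gap.* Let $f$ count the rows met, and take $y=q^{-3}\mathbf 1$. A uniform column shows that $h^+(y)=q$. The sample meets some column twice with probability at most $1/q$, and otherwise its value is at most $1$. Hence $\rho_1\le2/q$.

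*The balance.* Write any $y\in P_{\mathcal I}$ as a convex combination of row sets and column sets. Call a column *large* if its sets have total coefficient above $1/L$. Decompose $y=y^1+y^2+y^3$ into the contributions of the row sets, the large columns and the other columns. Each $R(y^i)$ can be coupled inside $R(y)$. Use one of the following three rules, chosen uniformly.

1. Keep one uniform point of the Poisson process with intensity $y^1$. Its total mass is at most $L$, so $v$ is kept with probability at least $(1-1/e)y^1_v/L$.
2. Choose one of the at most $L$ large columns uniformly, and keep its part of $R(y^2)$. Then $v$ is kept with probability at least $(1-1/e)y^2_v/L$.
3. The vector $y^3$ has entries at most $1/L$ and row sums at most $1$. Add a dummy type to each row so that its sum is $1$. Among the rows that receive at least $L$ Poisson points, choose one uniformly, and keep the real types of its first $L$ points.

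In the third rule, rows qualify independently with the same probability, which is at least $1/(e\,L!)\ge1/q$. By symmetry, each row is chosen with probability at least $(1-1/e)/q$. The choice depends only on the numbers of points, so $v$ is kept with probability at least

$$\frac{1-1/e}{q}\big(1-(1-y^3_v)^L\big)\ge(1-1/e)^2\,\frac Lq\,y^3_v.$$

Since $1/L\ge L/q$, the mixture shows that $c\ge L/(8q)$.

The function $\Lambda$ is decreasing, and $\Lambda(1/(8q))=O(L)$ by Stirling's formula. Thus $c/\Lambda(c)=\Omega(1/q)$, and $\rho_1=O(c/\Lambda(c))$. Finally, Theorem 5.5 gives $c/(12\Lambda(c))\le2/q$, so $c\to0$ as $L\to\infty$. □

### C. Analysis of nested summaries

*Proof of Theorem 6.3.* Define

$$M_1=\min\{k_1,\mathrm{Poi}(\beta k_1)\},\qquad M_{i+1}=\min\{k_{i+1},\mathrm{Bin}(M_i,k_{i+1}/k_i)\},$$

and let $\alpha=1-\mathbf E(1-1/k_r)^{M_r}$, with $0^0=1$. We show that $\rho_\beta=\alpha$, and then evaluate $\alpha$.

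**Lower bound.** Consider the task of one subtree, and let $O$ attain $h^+(y)$. For each realization of $O$, choose optimal nested sets $O_b$ at the nodes $b$. Pad the top set with worthless dummy types. Going downward, pad every other set from its parent's set, so that each set at depth $i$ has size exactly $k_i$. Let $y^b$ be the marginals of $O_b$.

The top node $b$ receives $\mathrm{Poi}(\beta k_1)$ independent points with law $y^b/k_1$. Their real types can be coupled inside $R(\beta y)$. Each node at depth $i$ keeps the first $k_i$ points that it receives. A node $b$ passes each kept point of type $v$ to its child $b'$ independently with probability $y_v^{b'}/y_v^b$. By induction, the number kept at a node $b$ of depth $i$ has the law of $M_i$. Given that number, the points are independent with law $y^b/k_i$.

At a leaf $b$ with objective $f$, submodularity gives, for every set $A$,

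$$\sum_v\frac{y_v^b}{k_r}f_A(v)\ge\frac{\mathbf Ef(O_b)-f(A)}{k_r}.$$

So $n$ points have expected value at least $(1-(1-1/k_r)^n)\,\mathbf Ef(O_b)$. Summing over the leaves proves $\rho_\beta\ge\alpha$.

**Upper bound.** Let $V$ consist of $n$ disjoint blocks of size $k_1$. Each node has a *domain*, and the top node's domain is $V$. A node at depth $i<r$ has one child for each way of retaining $k_{i+1}$ types of its domain in every block. A leaf with domain $D$ carries the coverage function

$$f(A)=1-\prod_{\text{blocks }Q}\Big(1-\frac{|A\cap D\cap Q|}{k_r}\Big),$$

divided by the number of leaves. An entire block has value $1$, so $h^+(\mathbf 1/n)=1$.

As $n\to\infty$, the set $R(\beta\mathbf 1/n)$ meets each block at most once with probability tending to $1$. Its size converges in law to $\mathrm{Poi}(\beta k_1)$. On such sets, induction from the leaves shows that the value of a subtree is a nondecreasing function of the number of available types in its domain. Each node therefore keeps as many of these as it can. The domain of a uniform child contains each kept type independently with probability $k_{i+1}/k_i$. Hence the expected value tends to $\alpha$.

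**The integral.** Take a Poisson process of unit intensity on $(0,k_1]\times(0,\beta]$, and call the coordinates position and time. Level $0$ keeps all points. Level $i$ keeps the earliest $k_i$ of the points that are kept at level $i-1$ and have position at most $k_i$. The number kept has the law of $M_i$, and given this number, the kept positions are independent and uniform in $(0,k_i]$. So $\alpha$ is the probability that level $r$ keeps a point of position at most $1$.

Let $\tau$ be the time of the earliest point of position at most $1$, if there is one. Suppose that, for every $i$, fewer than $k_i$ points of position at most $k_i$ precede $\tau$. Then this point is kept at all levels.

Otherwise, consider the first time at which one of these counts reaches its bound $k_i$. No level has rejected a point for lack of room up to then, so level $i$ is full before $\tau$. Consequently no point of position at most $1$ reaches level $r$.

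Points of position at most $1$ arrive at rate one, independently of the past. As a function of $z$, the number of points in $(0,z]\times(0,t)$ has the law of $\Pi(zt)$. Integrating over the value $t$ of $\tau$ gives the stated formula.

**The infimum.** The ballot theorem (Takács, 1967) states that independent, identically distributed nonnegative integer variables $X_1,X_2,\dots$ with mean $t$ satisfy

$$\Pr[X_1+\dots+X_j<j\text{ for all }j\ge1]=(1-t)_+.$$

Hence $\Pr[\Pi(jt)<j\text{ for all }j\ge1]=(1-t)_+$. This is a lower bound on the integrand for every choice of budgets. For the budgets $r,r-1,\dots,1$, the integrand decreases to it as $r\to\infty$. By dominated convergence, the infimum is $\int_0^\beta(1-t)_+\,dt=1/2$. □
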